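# Repeated Regret Minimization in Nearly Zero-Sum Games with Applications to the Price of Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two players' payoffs always sum to within $\delta$ of a constant, then regret minimization yields a profile whose *gap*, the total that the players can gain by deviating, is at most $2\delta$ in the limit. Gibson proved this to explain the use of Counterfactual Regret Minimization (CFR) in tilted poker games. We ask how much of this $2\delta$ has to be paid when the stakes may be arbitrarily large compared with $\delta$. We show that a single run of CFR can pay essentially all of it. However, a constant number of runs on auxiliary zero-sum games reduces the gap to $(2\gamma^*+\epsilon)\delta$, where $0<\gamma^*\le 1/5$ is defined by an extremal problem on Markov chains. No deterministic method that makes a bounded number of calls to a zero-sum solver does better. Finally, if every action played must be nearly optimal at its information set, the polynomial-time threshold is exactly $\delta$: any smaller multiple of $\delta$ is PPAD-hard.

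## 1. Introduction

Two-player zero-sum games can be solved in polynomial time, and CFR [2] solves very large ones in practice. Many games miss being zero-sum by a little. Casinos take a rake, and poker programs have been trained on *tilted* games in which the winner receives a small bonus [3].

Gibson [1, Theorem 5] proved that when the payoffs sum to within $\delta$ of zero, regret minimization approaches a $2\delta$-Nash equilibrium. His experiments came much closer to equilibrium than this. That leaves open whether the error belongs to the analysis, to the algorithm, or to the problem. General approximation algorithms for Nash equilibria do not decide the matter, because their error is a fraction of the whole payoff range, which may be far larger than $\delta$.

This paper studies the error in units of $\delta$, with no restriction on the stakes. We make four contributions. Firstly, we show that the gap of CFR's average profile can remain arbitrarily close to $2\delta$ forever. Secondly, we give an algorithm that improves this by a factor arbitrarily close to five. It solves a number of zero-sum games that depends on neither the size of the game nor its payoffs. Thirdly, we prove that the best version of this algorithm is optimal among all methods of its kind. We characterize the optimal constant exactly, although we do not determine its numerical value. Fourthly, we find the exact polynomial-time threshold when errors are measured action by action.

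Section 2 introduces tilted games, and Section 3 reviews regret minimization and related techniques. Section 4 defines the new algorithm, Section 5 presents our results, and Section 6 concludes. Most theorems are followed by a sketch and proved in full in Appendix A.

## 2. Games

### 2.1. Extensive Forms and Tilts

We consider finite two-player extensive-form games with perfect recall, in the notation of [1]. We write $x$ and $y$ for strategies of players 1 and 2. Strategies are mixed by mixing their reach probabilities, as in CFR's average profile, so $u_1(x,y)$ and $u_2(x,y)$ are affine in each argument.

Let $W=u_1+u_2$. A game is **$\delta$-tilted** if there is a constant $c$ with $|W(z)-c|\le\delta$ at every terminal history $z$. For example, the **orange tilt** of [1, 3] multiplies the winner's payoff by $1+w$. Applied to a game whose outcomes are a unit win, a unit loss and a draw, it gives a $(w/2)$-tilted game.

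### 2.2. Solution Concepts

Let $\varphi(y)=\sup_x u_1(x,y)$ and $\psi(x)=\sup_y u_2(x,y)$. The **gap** of a profile is
$$G(x,y)=\varphi(y)+\psi(x)-W(x,y).$$
This is the sum of the two players' incentives to deviate, so a profile with gap $\epsilon$ is an $\epsilon$-Nash equilibrium.

Gibson judges individual actions by their counterfactual values $v_i(I,\cdot)$, and we can measure errors in the same way.

**Definition 1.** A profile $\sigma$ is **$\epsilon$-well-supported** if, whenever $\pi_i^\sigma(I)\sigma_i(I,a)>0$, every strategy $\sigma_i'$ satisfies
$$v_i(I,(\sigma_i',\sigma_{-i}))-v_i(I,\sigma_{(I\to a)})\le\epsilon\sum_{h\in I}\pi_{-i}^\sigma(h).$$

Thus no action that is played loses more than $\epsilon$, given that its information set is reached.

## 3. Regret Minimization

### 3.1. Regret Matching and CFR

Regret matching plays each action in proportion to the positive part of its cumulative regret. CFR applies this rule to the counterfactual regrets at every information set. We use the standard version, with a uniform first profile and simultaneous updates. In a zero-sum game with payoff range $\Delta$, its average profile has gap at most $\eta$ after $O(\Delta^2|\mathcal I|^2|A|/\eta^2)$ iterations [2]. Linear programming finds an exact equilibrium in polynomial time [4].

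Gibson's proof gives the following bound.

**Theorem 1** ([1, Theorem 5]). *In a $\delta$-tilted game, if both players have average regret at most $\epsilon$, then the average profile has gap at most $2(\epsilon+\delta)$.*

### 3.2. Other Approximation Techniques

A familiar alternative is to solve the zero-sum game with payoff $(u_1-u_2)/2$, as in Bosse et al. [5]; see also Pi et al. [6]. Each player can then gain at most $\delta$, but the gap can still be $2\delta$. For instance, let $u_1=u_2$ equal $-\delta/2$ at one profile of a $2\times2$ game and $\delta/2$ elsewhere. We know of no earlier polynomial-time guarantee below $2\delta$ for the gap that is independent of the stakes. The guarantees for general bimatrix games [7, 8, 9] scale with the payoff range.

We borrow several ideas. Tsaknakis and Spirakis [7] use dual solutions as new strategies, and Czumaj et al. [10] start from a strategy that minimizes the opponent's best payoff. Our auxiliary game uses the hidden coin of restricted Nash responses [11]. Bravo and Cominetti [12] prove a recursive bound for averaged iterations tight by building an example from the recursion itself, as we do in Theorem 5. The quantity $P-P^2$ below, with its critical value $1/4$, is familiar from Esterle's work on quasinilpotent elements [13].

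## 4. Re-Solving Schedules

For a fixed strategy $y$, let $\Gamma_y$ be the zero-sum game in which the players choose $x$ and $\hat y$, and player 2 receives
$$u_2(x,\hat y)-W(x,y).$$
This is an extensive-form game of about twice the original size. Chance flips a fair coin that player 1 does not see. On heads, the original game is played and player 2 receives $2u_2$. On tails, chance makes player 2's moves according to $y$, and player 2 receives $-2W$.

An optimal $x$ in $\Gamma_y$ minimizes $G(\cdot,y)$. An optimal $\hat y$ certifies that no $x$ does better. Our algorithm builds each new $y$ as a mixture of earlier certificates.

**Definition 2.** A **schedule** is a stochastic matrix $P$ on $\{0,\dots,n\}$ with $P(0,0)=1$ and $P(i,j)=0$ whenever $j\ge i\ge1$. The **defect** of state $i$ is the total variation distance between one step and two steps from $i$:
$$d_i=\sum_j\big(P(i,j)-P^2(i,j)\big)^+.$$
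Run the Markov chain $\alpha_0=n,\alpha_1,\dots$ until the time $\tau$ at which it reaches $0$, and set
$$D(P)=\mathbb E\sum_{t<\tau}d_{\alpha_t},\qquad L(P)=\mathbb E\tau-1,\qquad \gamma^*=\inf_{P:\,L(P)>0}\frac{D(P)}{L(P)}.$$

**Algorithm 1** (Re-solving with schedule $P$ and accuracy $\eta$).

1. Solve the zero-sum game $(u_1,-u_1)$ to obtain $\hat y_0$ with $\varphi(\hat y_0)\le\inf\varphi+\eta$.
2. For $i=1,\dots,n-1$, set $y_i=\sum_jP(i,j)\hat y_j$, and find a profile $(x_i,\hat y_i)$ with gap at most $\eta$ in $\Gamma_{y_i}$.
3. Return the profile $(x_i,y_i)$ with the smallest gap in the original game.

We will use the following fact, obtained by unrolling the recursion along the chain:
$$e_i\le\kappa d_i+\sum_{j\ge1}P(i,j)(e_j-g)\ \text{ for all } i\ge1\quad\Longrightarrow\quad e_n\le\kappa D-gL.\tag{1}$$
If all the hypotheses are equalities, then so is the conclusion.

## 5. Theoretical Analysis

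We begin by showing that Theorem 1 cannot be improved for CFR itself.

**Theorem 2.** *For all $\epsilon,\delta>0$, there is a $\delta$-tilted game in which CFR's average profiles satisfy $\liminf_T G(\bar\sigma^T)\ge(2-\epsilon)\delta$.*

*Proof sketch.* We use a long version of Rock-Paper-Scissors with a small reward for ties. The current profile moves around the cycle ever more slowly, as in Shapley's example for fictitious play [14]; see [15] for the link with regret minimization. The current profiles almost always tie, while the average profile almost never does. ∎

Next, we bound the gap achieved by Algorithm 1. The stakes do not appear in the bound.

**Theorem 3.** *In a $\delta$-tilted game, Algorithm 1 with $L>0$ returns a profile with gap at most $2\delta D/L+\eta(1+1/L)$.*

*Proof.* Let $g=\min_iG(x_i,y_i)-\eta$. In $\Gamma_{y_j}$, player 2's best payoff against $x_j$ is $\psi(x_j)-W(x_j,y_j)=G(x_j,y_j)-\varphi(y_j)$. Since $(x_j,\hat y_j)$ has gap at most $\eta$ there, every $x$ satisfies
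$$u_2(x,\hat y_j)-W(x,y_j)\ge g-\varphi(y_j).$$
Substituting $u_2=W-u_1$ gives, for $1\le j<n$,
$$u_1(x,\hat y_j)\le W(x,\hat y_j)-W(x,y_j)+\varphi(y_j)-g.\tag{2}$$
Define $y_i=\sum_jP(i,j)\hat y_j$ for $i=0$ and $i=n$ as well. Then $y_0=\hat y_0$, so (2) holds for $j=0$ without the term $-g$. Averaging with weights $P(i,j)$ yields
$$u_1(x,y_i)\le\sum_j(P-P^2)(i,j)\,W(x,\hat y_j)+\sum_jP(i,j)\varphi(y_j)-g\sum_{j\ge1}P(i,j).$$
The first sum is at most $2\delta d_i$, because $W$ lies in an interval of length $2\delta$. Maximizing over $x$, we see that $e_i=\varphi(y_i)-\varphi(y_0)$ satisfies the hypothesis of (1) with $\kappa=2\delta$. Step 1 ensures $e_n\ge-\eta$. Hence $gL\le2\delta D+\eta$. ∎

The schedule that always uses the latest certificate has $D/L=1$, which recovers $2\delta$. To do better we need a chain that always moves down, yet for which two steps look like one.

**Theorem 4.** $0<\gamma^*\le1/5$.

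*Proof sketch.* We pay for a small *seed* of transitions, and obtain the others at no cost by concatenating two transitions that are already present. States are given types $s\in[0,1]$. Type $s$ needs a seed of only $(1-s^4)/4$, because it is helped by the types before it. The average of this seed is $1/5$. For positivity, a ratio near zero would give approximate fixed points of every Lipschitz self-map of the Hilbert ball, and these need not exist. ∎

**Corollary 1.** *For each fixed $\epsilon>0$, a profile with gap at most*
$$(2\gamma^*+\epsilon)\delta\le(2/5+\epsilon)\delta$$
*can be computed in polynomial time in any $\delta$-tilted game. The number of zero-sum games solved depends only on $\epsilon$.*

*Proof.* By continuity, there is a rational schedule with $D/L\le\gamma^*+\epsilon/4$. Apply Theorem 3 with $\eta(1+1/L)\le\epsilon\delta/2$. Either CFR or linear programming can serve as the solver. The latter takes polynomial time in total, since the schedule has constant length. ∎

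We now show that $\gamma^*$ is exactly what the minimax theorem can deliver. Call a game **half-compact** if its strategy sets $X$ and $Y$ are convex, $X$ is compact Hausdorff, and the utilities are bounded, affine in each argument and continuous in $x$. Every zero-sum game of this kind has a value [16].

A **solver-based algorithm** is a deterministic algorithm that treats strategies as opaque objects. It starts with one profile, may mix the strategies it holds, and may evaluate utilities on them. It may also ask for a profile of gap at most any $\eta>0$ in a zero-sum game with payoff
$$a\,u_1(x,y)+b\,u_2(x,y)+f(x)+g(y).$$
Here $f$ and $g$ are linear combinations of utilities against strategies that it holds. Approximate best responses are special cases. The algorithm outputs a profile that it holds. It is **bounded** if it halts after a number of queries that may depend on the payoff range, but not on the size of the game. Algorithm 1 is of this kind, up to an arbitrarily small error in Step 3.

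**Theorem 5.** *Let $\delta>0$.*

*(i) Every $\delta$-tilted half-compact game has $\inf G\le2\gamma^*\delta$, and in one such game every profile has $G\ge2\gamma^*\delta$.*

*(ii) For every bounded solver-based algorithm, there are a finite $\delta$-tilted game and valid answers to its queries for which the output has gap at least $2\gamma^*\delta$.*

*Proof sketch.* For each mixture $y$, we give player 2 a new action that satisfies (2) with equality and $g=2\gamma^*\delta$. This action witnesses a large gap at $y$. The definition of $\gamma^*$ is precisely what keeps the payoffs of the resulting game bounded. ∎

Our last result shows that the savings in Corollary 1 cannot be obtained action by action.

**Theorem 6.** *(i) A $\delta$-well-supported profile of a $\delta$-tilted game can be found in polynomial time.*

*(ii) For each fixed $\epsilon\in(0,1)$, finding a $(1-\epsilon)\delta$-well-supported profile is PPAD-hard. This holds for orange tilts of win/lose/draw games, with any fixed rational $w\in(0,1/4]$ and $\delta=w/2$, in which each player makes a single binary decision.*

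*Proof sketch.* For (i), solve the zero-sum part. For (ii), zero-sum payoffs let a rarely reached information set compute a logic gate from frequently reached ones. The tilt lets a bit be copied to an information set that is reached $1+\epsilon$ times as often. A chain of copies therefore feeds the output of one gate into the next. ∎

### 5.1. Remarks

The simplest good schedule is easy to implement. Give the $r$th most recent certificate weight $C_{r-1}(1/4+\epsilon)^r$, where $C_r$ is the $r$th Catalan number, and truncate when the weights sum to one. Weight that would fall before the first certificate goes to $\hat y_0$. Since $C_r=\Theta(4^rr^{-3/2})$, only $h=O(\epsilon^{-1}\log\epsilon^{-1})$ weights are positive. The Catalan recurrence gives $d_i\le1/4+\epsilon$ for $i>2h$, and we have $\tau\ge n/h$. Thus $O(h^2/\epsilon)$ runs of CFR give gap $(1/2+O(\epsilon))\delta$.

Theorem 5 does not cover all polynomial-time algorithms. Some positive multiple of $\delta$ is nevertheless unavoidable under the Exponential Time Hypothesis for PPAD. Under that hypothesis, Rubinstein [17] rules out a polynomial-time algorithm for $\epsilon_0$-Nash equilibria of $[0,1]$ bimatrix games, for some constant $\epsilon_0>0$. All such games are $1$-tilted.

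## 6. Conclusion

We have given three sharp answers to the question of what a tilt costs. The worst-case gap is $2\delta$ for one run of CFR. It is $2\gamma^*\delta\le2\delta/5$ for a bounded number of zero-sum solves. The polynomial-time threshold for individual actions is $\delta$. It remains open to find the numerical value of $\gamma^*$, and to decide whether any polynomial-time algorithm beats $2\gamma^*\delta$.

## Appendix A. Proofs of Technical Results

### A.1. Proof of Theorem 2

By scaling, take $\delta=1$. Fix an odd $m\ge5$ and let $a=m^2$. The *main game* is symmetric, with actions $\mathbb Z_m$. The payoff $u(i,j)$ for playing $i$ against $j$ is $a$ if $i=j+1$, $-a$ if $i=j-1$, $1$ if $i=j$, and $0$ otherwise. Thus $W\in\{0,2\}$.

**Lemma 1.** *There is an $M_0$ with the following property. Suppose both players run regret matching in the main game from the same regret vector, with $0<R(0)\le1$ and $R(i)\le-M_0$ for $i\ne0$. Then the fraction of iterations on which they play a pure strategy tends to one, and $0<\max_iR^T(i)=o(T)$.*

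*Proof.* The two regret vectors remain equal. Suppose the common strategy puts probability $1-p$ on $j$ and $p$ on $j+1$. Each player earns $s=p^2+(1-p)^2$, and the regrets change by
$$r(j)=-p(a+2p-1),\qquad r(j+1)=(1-p)(a+2p-1),$$
$$r(j+2)=ap-s,\qquad r(j-1)=-a(1-p)-s,$$
and by $-s$ elsewhere.

Epoch $k$ begins with $j=k\bmod m$ as the only action of positive regret. Call this regret $\rho_k$. Assume for now that $R(j+2)$ stays nonpositive during the epoch. The epoch then has a *pure part*, with $p=0$, which lasts until $R(j+1)>0$. A *mixed part* follows and lasts until $R(j)\le0$, when epoch $k+1$ begins.

In a mixed step, $(r(j),r(j+1))$ is orthogonal to $(R(j),R(j+1))$ and has length at most $a+1$. Also $r(j+1)-r(j)\ge a-1$. After $n$ mixed steps, therefore,
$$R(j)^2+R(j+1)^2\le\rho_k^2+(n+1)(a+1)^2,\qquad R(j+1)-R(j)\ge n(a-1)-\rho_k.$$
These inequalities force $n=O(\rho_k+1)$, and hence $\rho_{k+1}\le\rho_k+O(1)$, with constants depending only on $m$. So the mixed part of epoch $k$ has $O(k+1)$ steps, and during it $R(j+2)$ rises by at most $C(k+1)$ for some $C=C(m)$.

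Let $b_k=-R(j+2)$ at the start of epoch $k$. The bounds above hold up to the first step at which our assumption fails, so it cannot fail if $b_k\ge C(k+1)$. In that case, the pure part of epoch $k+1$ lasts at least $(b_k-C(k+1))/(a-1)$ steps. Each of those steps lowers $R(j)$ by $a+1$, and $R(j)$ does not rise again before epoch $k+m-2$. With $q=(a+1)/(a-1)$, we obtain
$$b_{k+m-2}\ge q\,(b_k-C(k+1)),\qquad b_0,\dots,b_{m-3}\ge M_0.$$
Define $\beta>1$ by $\beta^{m-2}=\sqrt q$. Choose $M_0$ so that $C(k+1)\le(1-q^{-1/2})M_0\beta^{k-m}$ for all $k$. Induction gives $b_k\ge M_0\beta^{k-m}$, so the assumption always holds.

The pure parts therefore grow exponentially. The first $k$ epochs contain only $O(k^2)$ mixed steps, and the positive regrets in them are $O(k)$. This proves the lemma. ∎

We now make CFR reach the starting point of Lemma 1. Chance selects the main game with probability $1-2/m$, and each of two *side games* with probability $1/m$. In a side game, one player chooses $i\in\mathbb Z_m$ at the same information set as in the main game. The other player knows that it is a side game and chooses $\mathsf A$, $\mathsf B$ or $\mathsf C$ without seeing $i$. The two side games exchange these roles. They are zero-sum, and the player choosing $i$ receives
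$$0\ \text{ against }\mathsf A,\qquad H-M\mathbf 1[i\ne0]\ \text{ against }\mathsf B,\qquad 3H+M\mathbf 1[i\ne0]+\mathbf 1[i=0]\ \text{ against }\mathsf C.$$
The whole game is symmetric and $1$-tilted. Take $M$ large and $H$ much larger.

After iteration 1, the regrets for $(\mathsf A,\mathsf B,\mathsf C)$ are proportional to $(4,1,-5)H+O(M)$. So $\mathsf B$ has probability close to $1/5$ on iteration 2. Its regret then becomes negative, and only the dominant action $\mathsf A$ is played afterwards.

At the main information set, iteration 1 gives action $0$ the regret $(m-1)/(3m^2)$ and gives every other action negative regret. Iteration 2 leaves $R(0)$ unchanged and lowers the other regrets by an amount that tends to infinity with $M$. From then on the side games contribute nothing. Lemma 1 applies to these regrets divided by $1-2/m$.

Let $z$ be a limit point of the average strategy at the main information set. The average payoff in the main game tends to $1$, so Lemma 1 gives
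$$\max_iu(i,z)=\max_i\big(a(z_{i-1}-z_{i+1})+z_i\big)=1.$$
Hence $z_{i-1}-z_{i+1}\le1/a$ for every $i$. Since $m$ is odd, steps of two traverse the cycle, and so $\max_iz_i\le1/m+m/a=2/m$. Thus $u(z,z)=\sum_iz_i^2\le2/m$. Each player can gain at least $(1-2/m)^2$ in the whole game. Taking $m$ large proves the theorem. ∎

### A.2. Proof of Theorem 4

Inequalities and minima of matrices are entrywise, and products are matrix products. Let $Q$ be a stochastic matrix with positive entries on a finite set $S$, and let $\pi$ be its stationary distribution. We say that $N\ge0$ **generates** $Q$ if the only matrix $M$ with
$$0\le M\le Q,\qquad M\ge\min(Q,\,N+M^2)\tag{3}$$
is $M=Q$.

**Lemma 2.** *If $N$ generates $Q$, then $\gamma^*\le c:=\sum_{s,s'}\pi(s)N(s,s')$.*

*Proof.* The matrix $\min(Q,N+Q^2)$ satisfies (3), so $Q\le N+Q^2$. Fix $\epsilon>0$, put $N'=N+\epsilon Q$, and define nonnegative matrices
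$$K_r=\min\Big(Q-\sum_{j<r}K_j,\ \ \mathbf 1[r=1]\,N'+\sum_{j=1}^{r-1}K_jK_{r-j}\Big),\qquad r\ge1.$$
Let $M=\sum_rK_r\le Q$, and consider one entry. If the first argument ever attains the minimum, then $M=Q$ in this entry and all later $K_r$ vanish there. Otherwise, summing over $r$ gives $M=N'+M^2$ in this entry.

So $M$ satisfies (3), and $M=Q$. The second case would then give $Q=N'+Q^2\ge(1+\epsilon)Q$ in that entry, which is impossible. Hence $Q=K_1+\dots+K_h$ for some finite $h$.

Consider the chain that moves from $(s,t)$ to $(s',t-r)$ with probability $K_r(s,s')$. Keep the states with $1\le t\le T$, and merge all those with $t\le0$ into state $0$. Ordering the states by $t$ gives a schedule that starts with $t=T$.

For $t>2h$, the two-step probability of reaching $(s',t-r)$ is $\sum_j(K_jK_{r-j})(s,s')$. For $r\ge2$, this is at least $K_r(s,s')$. The defect of $(s,t)$ is therefore at most $\nu(s):=\sum_{s'}N'(s,s')$. The chain visits at most $2h$ states with $1\le t\le2h$, and each has defect at most one.

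The first coordinate is a Markov chain with matrix $Q$. Since $Q$ is irreducible and $\nu$ has stationary mean $c+\epsilon$, we can write $\nu-(c+\epsilon)=v-Qv$ for some vector $v$. Optional stopping at the bounded time $\tau$ gives
$$D\le(c+\epsilon)\,\mathbb E\tau+2\|v\|_\infty+2h.$$
Finally, $\tau\ge T/h$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

**The upper bound.** Let $S=\{1,\dots,m\}$ with $m\ge2$, and define
$$\lambda_j=\frac12+\frac{j(j-1)}{2m(m-1)},\qquad \theta_j=1-\lambda_{j-1},\qquad q_j=\frac{j-1}{m(m-1)}.$$
Set $Q(j,j)=\theta_j$, and $Q(i,j)=Q(j,i)=q_j$ for $i<j$. All entries are positive, $\theta_j\le1/2$, and
$$\lambda_{j-1}+q_j=\lambda_j=(j-1)q_j+\theta_j.$$
By induction, the leading $j\times j$ block of $Q$ has all row and column sums equal to $\lambda_j$. Since $\lambda_m=1$, the matrix $Q$ is stochastic and $\pi$ is uniform.

Let $N(j,j)=\theta_j(1-\theta_j)$, and let $N(i,j)=1/m^2$ for $i\ne j$. Suppose $M$ satisfies (3). If $z=M(j,j)<\theta_j$, then $z-z^2\ge\theta_j-\theta_j^2$. This is impossible because $\theta_j\le1/2$. So $M$ and $Q$ have the same diagonal.

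Suppose next that they agree on the leading block of size $j-1$. Let $z=M(i,j)$ be the least of $M(1,j),\dots,M(j-1,j)$. If $z<q_j$, then (3) gives
$$z\ge N(i,j)+\sum_{r<j}Q(i,r)M(r,j)+z\theta_j\ge\frac1{m^2}+(\lambda_{j-1}+\theta_j)z>z,$$
a contradiction. The same argument with column sums handles the entries $M(j,i)$. Thus $M=Q$ by induction, and Lemma 2 yields
$$\gamma^*\le\frac1m+\frac1{4m}\sum_{j=1}^m\Big(1-\Big(\frac{(j-1)(j-2)}{m(m-1)}\Big)^2\Big)\ \xrightarrow[m\to\infty]{}\ \frac14\int_0^1(1-s^4)\,ds=\frac15.$$

**The lower bound.** Benyamini and Sternfeld [18] prove that the unit ball of every infinite-dimensional normed space has a Lipschitz self-map $F$ with $\inf_z\|F(z)-z\|>0$. Take such a map on the ball of $\ell_2$. Let $V(z)=F(z)-z$, let $\Lambda$ be its Lipschitz constant, and let $\rho=\inf\|V\|>0$.

Given a schedule, set $z_0=f_0=0$. For $i\ge1$, set $z_i=\sum_jP(i,j)f_j$ and $f_i=F(z_i)$. The vector
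$$z_i-\sum_jP(i,j)z_j=\sum_j(P-P^2)(i,j)f_j=\sum_{j\ge1}P(i,j)V(z_j)$$
has norm at most $2d_i$. Put $p_i=1-P(i,0)$. Comparing each $V(z_j)$ with $V(z_i)$, and using $\Lambda r\le\rho/2+\Lambda^2r^2/(2\rho)$, we obtain
$$\frac{\rho p_i}2\le2d_i+\frac{\Lambda^2}{2\rho}\sum_jP(i,j)\|z_j-z_i\|^2.$$
Expanding the square shows that
$$\sum_jP(i,j)\|z_j-z_i\|^2\le\sum_jP(i,j)\|z_j\|^2-\|z_i\|^2+4d_i.$$
Sum along the chain and take expectations. The $p_i$ sum to $L$, and the squared norms telescope to $-\|z_n\|^2\le0$. Hence $\rho L/2\le(2+2\Lambda^2/\rho)D$, and so $\gamma^*>0$. ∎

### A.3. Proof of Theorem 5

**Part (i).** In a half-compact game, the minimax theorem [16] supplies all the approximate solutions that Algorithm 1 needs, for any $\eta>0$. The proof of Theorem 3 applies unchanged, so $\inf G\le2\gamma^*\delta$.

For the example, scale so that $\delta=1/2$. We build player 2's set of actions $B$ in countably many rounds. Player 1's strategies will be $X=[0,1]^B$ with the product topology. Player 2's will be the finitely supported distributions on $B$.

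Begin with one action $o$, and set $u_1(x,o)=0$. In each round, consider every finitely supported distribution $y$ on the existing actions. The function $u_1(\cdot,y)$ is already defined and depends on finitely many coordinates, so $\varphi(y)$ is defined. If $\varphi(y)\le2$ and $y$ has not been treated before, add an action $b_y$ with
$$u_1(x,b_y)=x(b_y)-x\cdot y+\varphi(y)-\gamma^*.$$
Call the actions in the support of $y$ the *parents* of $b_y$. Every action has finitely many ancestors. Finally, set $u_2(x,y)=x\cdot y-u_1(x,y)$, so that $W\in[0,1]$.

We claim that $\varphi(y)\ge0$ for all $y$. Number the actions in the support of $y$ and their ancestors as $0,\dots,n-1$, with $o=0$ and with parents before children. If action $i$ is $b_{y'}$, put $y_i=y'$. Put $y_0=o$ and $y_n=y$. The rows $P(i,\cdot)=y_i$ form a schedule, and
$$u_1(x,y_i)=\sum_j(P-P^2)(i,j)\,x(j)+\sum_{j\ge1}P(i,j)\big(\varphi(y_j)-\gamma^*\big).$$
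The maximum of the first sum over $x$ is exactly $d_i$. The equality case of (1) gives $\varphi(y)=D-\gamma^*L$, which is nonnegative by the definition of $\gamma^*$.

It follows that all payoffs lie in $[-3,3]$, so the game is half-compact. Consider any profile $(x,y)$. If $\varphi(y)\le2$, then
$$\psi(x)\ge u_2(x,b_y)=x\cdot y-\varphi(y)+\gamma^*,$$
so $G(x,y)\ge\gamma^*$. If $\varphi(y)>2$, then $\psi(x)\ge u_2(x,o)\ge0$, so $G(x,y)>1$.

**Part (ii).** Run the algorithm on this game. The minimax theorem provides a valid answer to every query.

Take any finite initial sequence of queries. Let $B'$ be a finite set of actions that is closed under taking parents and contains the supports of all of player 2's strategies supplied so far. Restrict player 2 to $B'$, and give player 1 the pure strategies $\{0,1\}^{B'}$. Each $x$ is represented by a mixed strategy with marginals $x|_{B'}$.

All evaluations are unchanged. In each query, player 1 has the same deviation payoffs as before and player 2 has fewer deviations, so the answers remain valid. This part of the run is therefore also a run on a finite game with payoffs in $[-3,3]$.

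Since the algorithm is bounded, it must halt, with some output $(x,y)$. Choose $B'$ for the entire run, and include $b_y$ if it exists. The deviation used in part (i) is available in this finite game, so the output has gap at least $\gamma^*$. ∎

### A.4. Proof of Theorem 6

**Part (i).** Subtract a constant so that $|W|\le\delta$. Compute an exact equilibrium $\sigma$ of the zero-sum game with payoff $(u_1-u_2)/2$ [4]. In that game, the left side of the inequality in Definition 1 is at most zero. Otherwise, player $i$ would gain by switching to $\sigma_i'$ from $I$ onwards whenever about to play $a$.

Restoring the true utilities adds $W/2$ at every terminal history. The weights of the terminal histories in $v_i(I,\cdot)$ sum to $\sum_{h\in I}\pi^\sigma_{-i}(h)$. Each of the two counterfactual values therefore changes by at most $\delta/2$ times this sum.

**Part (ii).** We may assume that $\epsilon$ is rational. We reduce from PURE-CIRCUIT, which is PPAD-complete [19, Theorem 2.1]. An instance consists of nodes and gates, and every node is the output of exactly one gate. We must assign each node a value in $\{0,1,\bot\}$ subject to two kinds of constraint.

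- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

By inserting trees of PURIFY gates, we may assume that each node is an input to at most one gate.

As in [20], we place a bipartite graph inside a two-player game. Chance picks an edge with probability proportional to its weight. Each player sees only their own endpoint and chooses a bit, so the vertices are the information sets. We first construct the game with $\delta=1$.

Choose an odd $\ell$ with $(1+\epsilon)^{\ell-1}\ge26$. For each node $v$, create vertices $v_0,\dots,v_\ell$. Those with even index belong to player 1, and the others to player 2. There are two kinds of edge.

- A *copy edge* joins $v_{k-1}$ to $v_k$ and has weight $(1+\epsilon)^{k-1}$. The owner of $v_k$ receives $1$ if the bits agree and $-1$ otherwise. The other player receives $0$.
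- For each input $u$ and output $v$ of a gate, a *gate edge* of weight $1$ joins $u_\ell$ to $v_0$. If their bits are $b$ and $a$ respectively, player 1 receives $12a\,h(b)$ and player 2 receives its negative. For NOR, $h(b)=1/4-b$. For the two outputs of PURIFY, $h(b)=b-1/3$ and $h(b)=b-2/3$.

Take a $(1-\epsilon)$-well-supported profile. At a vertex of total incident weight $\omega$, a bit whose weighted advantage exceeds $(1-\epsilon)\omega$ must be played with probability one. Assign node $v$ the bit played at $v_0$ if that choice is pure, and $\bot$ otherwise.

Pure bits pass along each chain. Suppose $v_{k-1}$ is pure and its edge to $v_k$ has weight $\mu$. If $k<\ell$, copying has advantage $2\mu>(1-\epsilon)(2+\epsilon)\mu=(1-\epsilon)\omega$. If $k=\ell$, there are at most two incident gate edges, so the advantage is at least $2\mu-24\ge\mu+2\ge\omega$.

Now let $p$ and $p'$ denote the probabilities of bit $1$ at the ends of a gate's input chains.

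- At a NOR output, $\omega=3$ and bit $1$ has advantage $12(1/2-p-p')$. This equals $6$ if $p=p'=0$, and is at most $-6$ if either probability is $1$.
- At the PURIFY outputs, $\omega=2$ and the advantages are $12(p-1/3)$ and $12(p-2/3)$. At least one has absolute value at least $2$. If $p\in\{0,1\}$, both favour the input bit by at least $4$.

Every gate is therefore satisfied.

It remains to turn the game into an orange tilt. Multiply all payoffs by $\delta=w/2$. On each copy edge, add $\delta$ to the copying player's payoff. On each gate edge, add $\delta$ to both payoffs. These constants do not change any advantage.

Every payoff pair is now either $(0,0)$, or has sum $w$ and both coordinates in $[-4w,5w]\subseteq[-1,1+w]$. The first is a draw. The second is the expected payoff of a chance move between $(1+w,-1)$ and $(-1,1+w)$, which are the tilted win and loss. ∎
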